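# The Neighbor Correlation Coefficient in Growing Dimension: A Dimension-Free Error Bound and a Sharp Consistency Threshold for I.I.D. Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The neighbor correlation coefficient (*nCor*) estimates the coefficient of determination $R^2$ by ordering $N$ observations along a travelling salesman tour in the space of $M$ covariates. Its existing theory keeps $M$ fixed. We let $M$ grow, assuming i.i.d. covariates whose density on $[0,1]$ is bounded above and away from zero.

For the optimal tour, $M\ge3$, an $L$-Lipschitz regression function and a standardized response with bounded fourth moment, the mean error is $O(L^2N^{-2/M}+N^{-1/2})$, with a constant independent of $M$. The first term is sharp, and it is smaller by a factor of order $M$ than the bound obtained from the edge lengths.

For a fixed square-integrable function of finitely many covariates, observed with independent noise of finite variance, we find the limit of *nCor* whenever $(\log N)/M$ converges. The limit is a noise stability defined by an entropic transport kernel. For a nonconstant function, *nCor* is consistent exactly when $M=o(\log N)$. The results extend to the nearest neighbor heuristic, with an extra squared logarithmic factor in the error bound.

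## Introduction

An association measure for multivariate data is most useful when there are many candidate variables, so it matters how many variables the measure can tolerate. Consider $N$ independent observations $(\mathbf x_{(t)},y_{(t)})$ from

$$y=f(\mathbf x)+e,\qquad \mathbf x\in[0,1]^M,\qquad \mathbb E[e\mid \mathbf x]=0. \tag{1}$$

Zhang (2020) proposed ordering the observations along a short tour through the covariate points and correlating consecutive responses. The main theorem of that paper (Theorem 3) states that, for fixed $M$, uniform covariates, continuous $f$ and the optimal tour,

$$\lim_{N\to\infty}nCor(\mathbf x,y)=R^2=\mathrm{Var}(f(\mathbf x))/\mathrm{Var}(y). \tag{2}$$

The theorem gives no rate, and it does not cover the nearest neighbor (NN) heuristic used to compute the statistic. Zhang also observed, without a quantitative theorem, that the approximation deteriorates as $M$ increases.

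Closely related statistics are built on ranks and NN graphs (Chatterjee 2021; Azadkia and Chatterjee 2021). Devroye et al. (2018) proved a dimension-free variance bound for an NN estimator of the residual variance. Chatterjee, Niu, and Bhattacharya (2026) obtained the rate $N^{-1/2}+N^{-1/M}$, up to logarithms, for an NN estimator of $R^2$. Bias bounds of order $N^{-2/M}$ are known for several such statistics (Liitiäinen, Corona, and Lendasse 2010; Azadkia, Chen, and Han 2025). Under constant noise variance, tuned estimators converge faster (see Aronow and Lopatto 2026). All these bias bounds and rates are stated for fixed dimension.

Other work concerns the geometry of random points in high dimension. Rhee (1992) found the growth of the tour length constant as $M\to\infty$. Chen (2026) showed that nearest neighbors of Gaussian points are atypically close to the mean when $M\asymp\log N$. In information theory, random codes with a prescribed output law lead to transport under a mutual information constraint (Saldi, Linder, and Yüksel 2015; Liu 2026). That connection motivates the kernel used below.

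These results do not say what *nCor* estimates when $M$ grows. The usual argument applies $|f(\mathbf x)-f(\mathbf x')|\le L\|\mathbf x-\mathbf x'\|$ to each edge. The mean squared edge length is at least of order $MN^{-2/M}$, so this argument gives nothing once $M$ exceeds about $2\log N/\log\log N$.

This study goes past that barrier for i.i.d. covariates with a density bounded above and below.

(i) For Lipschitz $f$, $M\ge3$ and a finite fourth moment, we remove the factor $M$ entirely for the optimal tour, and up to a squared logarithm for the NN tour.

(ii) For bounded $f$ depending on few of the covariates, we identify the quantity that *nCor* estimates, without any continuity assumption.

(iii) For a fixed nonconstant square-integrable relationship with independent noise, we show that (2) holds if and only if $M=o(\log N)$. Under further regularity we give exact constants on both sides of this threshold.

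The next section states the finite-sample theorem, and the following one describes three asymptotic regimes. All proofs are in the supplementary material at the end.

## Neighbor correlation coefficient (*nCor*) in growing dimension

Throughout, $\mu$ is a law on $[0,1]$ whose density is bounded above and away from zero, and $\mathbf x\sim\nu=\mu^{\otimes M}$. The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\mu$. They are therefore absolute for the uniform design. Since *nCor* is invariant under affine changes of $y$, we take $\mathbb Ey=0$ and $\mathrm{Var}(y)=1$, so that $R^2=\mathbb Ef^2$.

### The statistic and its target

The *optimal tour* is a shortest Euclidean cycle through the covariate points. The *NN tour* starts at the first observation, repeatedly moves to the closest unvisited point, and finally returns to its start. Ties, orientation and starting point are decided from the labels and the distance matrix alone. Let $\mathbf z_1,\dots,\mathbf z_N$ be the points in tour order, with $\mathbf z_{N+1}=\mathbf z_1$, and let $y_{[1]},\dots,y_{[N]}$ be their responses.

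**Definition 1** (Zhang 2020). *nCor is the sample Pearson correlation of the pairs $(y_{[k]},y_{[k+1]})$, $1\le k\le N-1$. It is set to zero if undefined.*

For each $\beta>0$ there is a unique continuous $\varphi$ such that

$$k_\beta(t,t')=\exp\big(\varphi(t)+\varphi(t')-\beta(t-t')^2\big)\quad\text{satisfies}\quad\int k_\beta(t,t')\,\mu(dt')=1\ \text{ for all }t. \tag{3}$$

This is the symmetric case of the scaling theorem for positive continuous kernels (Knopp and Sinkhorn 1968). The law $\gamma_\beta=k_\beta\cdot(\mu\otimes\mu)$ is the entropic transport coupling of $\mu$ with itself. Let $I(\beta)=\int\log k_\beta\,d\gamma_\beta$ be its mutual information, let $T_\beta$ be the operator on $L^2(\mu)$ with kernel $k_\beta$, and put $b=\min(\beta,1)$.

**Lemma 1.**

*(i) We have $k_\beta(t,t')\asymp\sqrt{1+\beta}\,e^{-\beta(t-t')^2}$ and $\max\varphi-\min\varphi\le Cb$. For $\beta\le1$ we have $|\log k_\beta|\le3\beta$ and $k_\beta=1+2\beta(t-\bar t)(t'-\bar t)+O(\beta^2)$, where $\bar t$ is the mean of $\mu$.*

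*(ii) $I$ is a continuous increasing bijection of $(0,\infty)$, and $\gamma_\beta$ is continuous in total variation. Also $I(\beta)=\frac12\log\beta+O(1)$ for $\beta\ge1$, and $I(\beta)=2\beta^2\mathrm{Var}(\mu)^2+O(\beta^3)$ for $\beta\le1$.*

*(iii) $T_\beta$ is compact and self-adjoint, and fixes constants. On mean-zero functions its eigenvalues lie in $(0,1-\min k_\beta]$.*

**Definition 2.** *Choose $\beta$ so that $M\,I(\beta)=\log N$. The attenuated coefficient of determination is*

$$R^2_{N,M}=\langle f,T_\beta^{\otimes M}f\rangle=\sum_{S\neq\emptyset}\langle f_S,T_\beta^{\otimes S}f_S\rangle, \tag{4}$$

*where the $f_S$ are the orthogonal main effects and interactions of $f$.*

This is a noise stability in the sense of Benjamini, Kalai, and Schramm (1999). Replacing $T_\beta$ by the identity gives Zhang's decomposition of $R^2$. From now on $\beta$ is as in Definition 2, and $V=Mb^2$. Lemma 1 gives

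$$1+\beta\asymp N^{2/M},\qquad V\asymp\min(M,\log N). \tag{5}$$

### The main theorem

Let $P=\gamma_\beta^{\otimes M}$ and $P_0=\nu\otimes\nu$, viewed as laws of a pair $(\mathbf x,\mathbf x')$. Put $\Phi(\mathbf x)=\sum_j\varphi(x_j)$ and $q=\beta\|\mathbf x-\mathbf x'\|^2$, and define

$$\ell=\log\frac{dP}{dP_0}=\Phi(\mathbf x)+\Phi(\mathbf x')-q,\qquad \ell_0=\log N-\tfrac12\log V,\qquad w=\ell_0-\ell. \tag{6}$$

For a function $\Psi$ of two points, write

$$\mathrm{Av}[\Psi]=\frac1N\,\mathbb E\sum_{k=1}^N\Psi(\mathbf z_k,\mathbf z_{k+1}).$$

Set $\kappa=1$ for the optimal tour, and $\kappa=\log^2(3+\min(M,\log N))$ for the NN tour.

Under $P$, the variable $\ell$ fluctuates on the scale $\sqrt V$. The key fact is that along the tour it stays much closer to $\ell_0$.

**Lemma 2.** *For $N\ge4$, $M\ge3$ and either tour, $\mathrm{Av}[|w|]\le C\kappa$.*

**Theorem 1.** *Assume (1) with $N\ge4$, $M\ge3$ and $K=\mathbb Ey^4<\infty$. Let $L$ be the Euclidean Lipschitz constant of $f$ and let $B=\sup|f|$; either may be infinite. The following hold for both tours.*

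*(a) If $L<\infty$, then*

$$\mathbb E|nCor-R^2|\le C\Big(\kappa L^2N^{-2/M}+\sqrt{K/N}\Big). \tag{7}$$

*Conversely, if $f(\mathbf x)=L(x_1-\bar t)$, then $R^2-\mathbb E\,nCor\ge cL^2N^{-2/M}-C\sqrt{K/N}$.*

*(b) If $f$ depends on at most $s$ covariates and $1\le s\le M/(2\kappa)$, then*

$$\mathbb E|nCor-R^2_{N,M}|\le C\min\big(B^2,L^2N^{-2/M}\big)\sqrt{\frac{\kappa s}{M}+\frac1N}+C\sqrt{K/N}. \tag{8}$$

*(c) If $B<\infty$ and $R^2>0$, then*

$$\mathbb E|nCor-R^2|\le\frac{C\kappa B^2}{\log\big(2+B^2/(R^2-R^2_{N,M})\big)}+C\sqrt{K/N}. \tag{9}$$

**Remark 1.** *The noise may be heteroscedastic. Parts (a) and (c) allow $f$ to depend on all the covariates, and parts (b) and (c) need no continuity. For the optimal tour and bounded $K$, part (a) gives uniform consistency over a Lipschitz ball whenever $M=o(\log N)$. For the same tour and bounded $B$ and $K$, part (b) identifies the target whenever $s=o(M)$.*

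## Three regimes of *nCor*

We now fix a relationship and add irrelevant covariates as the sample grows.

**Theorem 2.** *Let $y=f(x_1,\dots,x_s)+e$ be standardized. Here $f\in L^2(\mu^{\otimes s})$ is fixed and nonconstant, and $e$ is centered, independent of $\mathbf x$, and has a fixed law. Compute nCor with either tour from $M=M_N\ge\max(s,2)$ covariates, and let $N\to\infty$.*

*(i) If $(\log N)/M\to\alpha\in[0,\infty]$, then in probability*

$$nCor\longrightarrow\begin{cases}R^2,&\alpha=\infty,\\ \langle f,T_{I^{-1}(\alpha)}^{\otimes s}f\rangle\in(0,R^2),&0<\alpha<\infty,\\ 0,&\alpha=0.\end{cases}$$

*Consequently, nCor is consistent for $R^2$ if and only if $M=o(\log N)$.*

*(ii) Suppose $\mu$ is uniform, $f\in C^1([0,1]^s)$ and $\mathbb Ee^4<\infty$. If $M\to\infty$ and $M=o(\log N)$, then*

$$N^{2/M}(R^2-nCor)\longrightarrow\frac{\mathbb E\|\nabla f\|^2}{4\pi\exp(1)}\quad\text{in probability.}$$

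*(iii) Suppose $f$ is bounded and $\mathbb Ee^4<\infty$. If $\log N=o(M)$ and $M=o(N\log N)$, then*

$$\sqrt{\frac{M}{2\log N}}\;nCor\longrightarrow\sum_{j=1}^sCor^2(x_j,y)\quad\text{in probability.}$$

**Remark 2.** *Part (i) with constant $M$ gives (2), without continuity of $f$ and also for the NN tour. In part (iii), $Cor$ is the population Pearson correlation. In that regime nCor is, to first order, a shrunken version of the linear $R^2$, and pure interactions do not contribute.*

## Conclusion

For i.i.d. covariates with a density bounded above and below, a tour through $N$ points acts on a fixed relationship like a channel that retains $(\log N)/M$ nats about each covariate. This explains the loss of accuracy noted by Zhang and places the consistency threshold at $M\asymp\log N$. We do not claim that *nCor* is minimax among all estimators. Dependent covariates, and the necessity of the logarithmic factor for the NN tour, are not settled here.

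## References

Aronow, P. M., and Lopatto, P. 2026. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Azadkia, M., and Chatterjee, S. 2021. A simple measure of conditional dependence. *The Annals of Statistics* 49:3070–3102.

Azadkia, M.; Chen, L.; and Han, F. 2025. Bias correction for Chatterjee's graph-based correlation coefficient. arXiv:2508.09040.

Bakry, D.; Gentil, I.; and Ledoux, M. 2014. *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Benjamini, I.; Kalai, G.; and Schramm, O. 1999. Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS* 90:5–43.

Chatterjee, A.; Niu, Z.; and Bhattacharya, B. B. 2026. Conditional mean independence, global sensitivity analysis, and variable screening using nearest neighbor graphs. arXiv:2607.04692.

Chatterjee, S. 2021. A new coefficient of correlation. *Journal of the American Statistical Association* 116:2009–2022.

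Chen, H. 2026. Dimension changes the scale-signal channel in nearest-neighbor two-sample testing. arXiv:2610.41271.

Combes, J. M., and Thomas, L. 1973. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics* 34:251–270.

Devroye, L.; Györfi, L.; Lugosi, G.; and Walk, H. 2018. A nearest neighbor estimate of the residual variance. *Electronic Journal of Statistics* 12:1752–1778.

Kleitman, D. J., and Winston, K. J. 1982. On the number of graphs without 4-cycles. *Discrete Mathematics* 41:167–172.

Knopp, P., and Sinkhorn, R. 1968. A note concerning simultaneous integral equations. *Canadian Journal of Mathematics* 20:855–861.

Liitiäinen, E.; Corona, F.; and Lendasse, A. 2010. Residual variance estimation using a nearest neighbor statistic. *Journal of Multivariate Analysis* 101:811–823.

Liu, J. 2026. Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061.

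Lyons, T. J., and Zheng, W. 1988. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158:249–271.

Rhee, W. T. 1992. On the travelling salesperson problem in many dimensions. *Random Structures & Algorithms* 3:227–233.

Rogozin, B. A. 1961. An estimate for concentration functions. *Theory of Probability and Its Applications* 6:94–97.

Saldi, N.; Linder, T.; and Yüksel, S. 2015. Randomized quantization and source coding with constrained output distribution. *IEEE Transactions on Information Theory* 61:91–106.

Steele, J. M. 1997. *Probability Theory and Combinatorial Optimization*. SIAM.

Zhang, L. 2020. Systematically exploring associations among multivariate data. In *Proceedings of the AAAI Conference on Artificial Intelligence* 34.

## Supplementary material

Lemmas 3–5 show that every set of non-negligible measure contains many pairs with small $w$. Lemmas 6 and 7 transfer this to tours and yield Lemma 2. Theorem 1 then follows by a change of measure.

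We write $\mathbb E_P$ and $\mathbb E_0$ for expectations under $P$ and $P_0$. We drop the subscript $\beta$, and put $\mathbf T=T^{\otimes M}$ and $\varepsilon=\min(1,\beta^{-1/2})$.

### Proof of Lemma 1

(i) Equation (3) says that

$$e^{-\varphi(t)}=\int e^{\varphi(t')-\beta(t-t')^2}\mu(dt').$$

Let $\beta\ge1$. For an interval $J$ of length at most $\varepsilon$, we have $e^{-1}(\int_Je^\varphi d\mu)^2\le\gamma(J\times J)\le C\varepsilon$. Summing over intervals gives $e^{-\varphi}\le C\sqrt\varepsilon$. Substituting this back gives $e^{-\varphi}\ge c\sqrt\varepsilon$.

For $\beta\le1$, the same equation gives $\max\varphi-\min\varphi\le\beta$. Thus $\log k$ has oscillation at most $3\beta$, and $|\log k|\le3\beta$ because $k$ has mean one. Write

$$\log k=\tilde\varphi(t)+\tilde\varphi(t')+2\beta(t-\bar t)(t'-\bar t).$$

Integrating $k=1+\log k+O(\beta^2)$ over $t'$ gives $\tilde\varphi+\int\tilde\varphi\,d\mu=O(\beta^2)$. Hence $\tilde\varphi=O(\beta^2)$.

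(ii) The two expansions follow from (i). For a coupling $\rho$ of $\mu$ with itself, put $\mathcal J(\rho)=\mathrm{KL}(\rho\|\mu\otimes\mu)+\beta\int(t-t')^2d\rho$. By (3),

$$\mathcal J(\rho)-\mathcal J(\gamma_\beta)=\mathrm{KL}(\rho\|\gamma_\beta). \tag{10}$$

For $\beta<\beta'$, let $\delta=\int(t-t')^2d(\gamma_\beta-\gamma_{\beta'})$. Applying (10) at both parameters gives

$$\mathrm{KL}(\gamma_{\beta'}\|\gamma_\beta)+\mathrm{KL}(\gamma_\beta\|\gamma_{\beta'})=(\beta'-\beta)\delta,\qquad \beta\delta\le I(\beta')-I(\beta)\le\beta'\delta.$$

The two couplings differ, so $0<\delta\le1$ and $I$ is strictly increasing. Pinsker's inequality gives continuity of $\gamma_\beta$, and hence of $I$.

(iii) The Gaussian kernel is strictly positive definite. The kernel $k-\min k$ is symmetric and nonnegative, with row integrals $1-\min k$. It agrees with $T$ on mean-zero functions. ∎

We record four consequences. Lemma 1(i) and (ii) give

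$$\sup_t\mathbb E_\gamma\big[e^{c|\log k-I|/b}\,\big|\,t\big]\le2,\qquad \mathbb E_Pq\asymp Mb. \tag{11}$$

Since $\mathbf T$ is positive semidefinite and fixes constants,

$$\mathbb E_P[g(\mathbf x)g(\mathbf x')]\ge\Big(\int g\,d\nu\Big)^2\quad\text{for real }g\in L^2(\nu). \tag{12}$$

Finally, bounding the sum over tour edges by the sum over all pairs gives, for any tour and any $\Psi\ge0$,

$$\mathrm{Av}[\Psi]\le N\,\mathbb E_0\Psi=\sqrt V\,\mathbb E_P[\Psi e^{w}]. \tag{13}$$

### Local estimates for the likelihood ratio

For $J\subseteq\{1,\dots,M\}$, let $\ell_J=\sum_{j\in J}\log k(x_j,x_j')$.

**Lemma 3.**

*(i) For real $\theta$, the operator with kernel $k^{1+i\theta}$ has norm at most $\exp(-c\min(\theta^2b^2,1))$. Hence, for complex functions with $|F|,|G|\le1$,*

$$\big|\mathbb E_P[F(\mathbf x)G(\mathbf x')e^{i\theta\ell}]\big|\le\exp(-cV\min(\theta^2,1)).$$

*(ii) If $|J|\ge M/2$, then $\sup_uP(|\ell_J-u|\le1)\le C/\sqrt V$.*

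*(iii) There is a constant $\beta_0\ge1$ such that, if $\beta\ge\beta_0$ and $|J|\ge M/3$, then $\sup_{u,\mathbf x}P(|\ell_J-u|\le1\mid\mathbf x)\le C/\sqrt V$.*

*Proof.* (i) The operator times its adjoint has a kernel of modulus

$$\Big|\int k(t,v)k(t',v)e^{2i\theta\beta(t-t')v}\mu(dv)\Big|.$$

This is at most $k_2(t,t')$, the kernel of $T^2$.

Suppose $\varepsilon/4\le|t-t'|\le\varepsilon/2$, and take an interval of length $\varepsilon$ in $[0,1]$ containing both points. On that interval, $k(t,v)k(t',v)\mu(dv)\ge c\varepsilon^{-2}dv$. Integrating this uniform part separately, and using $\beta\varepsilon^2=b$, improves the bound to

$$k_2(t,t')-c\varepsilon^{-1}\big(1-|\mathrm{sinc}(\theta\beta(t-t')\varepsilon)|\big)\le k_2(t,t')-c\varepsilon^{-1}\min(\theta^2b^2,1).$$

For each $t$, such points $t'$ have measure at least $c\varepsilon$. Schur's test proves the norm bound, and norms multiply under tensor products.

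(ii) Add an independent standard normal variable to $\ell_J$. By (i) and Fourier inversion, the sum has density at most

$$\int e^{-\theta^2/2-cV\min(\theta^2,1)}d\theta\le C/\sqrt V.$$

(iii) Here $V=M$ and $\log k=\frac12\log\beta-\beta(t-t')^2+O(1)$. Take a large constant $C'$ and $\beta\ge16C'$. Given $t$, each of the events $\beta(t-t')^2\le1$ and $C'\le\beta(t-t')^2\le4C'$ has probability at least $c$. The values of $\log k$ on these two events differ by more than 2.

Now apply the Kolmogorov–Rogozin inequality (Rogozin 1961). It states that if each of $n$ independent variables gives mass at most $1-c$ to every interval of length 2, then their sum gives mass at most $C/\sqrt n$ to every such interval. ∎

We next remove the part of $\log k$ that is predictable from either argument. Let $g_0(t)=\mathbb E_\gamma[\log k\mid t]-I$, and define

$$a=(1+T)^{-1}g_0,\qquad r(t,t')=\log k(t,t')-I-a(t)-a(t'),\qquad\sigma^2=\mathbb E_\gamma r^2/b^2.$$

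Then $a$ has mean zero, $r$ is symmetric, and $\mathbb E_\gamma[r\mid t]=0$. Write $r_j=r(x_j,x_j')$.

**Lemma 4.** *We have $|a|\le Cb$ and $\sigma^2\asymp1$. Moreover, suppose $V\ge C$, $\tau^2\le\log V$ and $|F|,|G|\le1$. Then, with $\theta=\tau/\sqrt V$,*

$$\Big|\mathbb E_P\big[F(\mathbf x)G(\mathbf x')e^{i\theta\sum_jr_j}\big]-e^{-\sigma^2\tau^2/2}\,\mathbb E_P[F(\mathbf x)G(\mathbf x')]\Big|\le Ce^{C\tau^2}V^{-1/3}.$$

*Proof.* All norms in this proof are $L^2$ norms.

*Bounds on $a$ and $\sigma$.* We use exponential weights as in Combes and Thomas (1973). Fix $t_*$ and let $\chi(t)=e^{-\eta|t-t_*|/\varepsilon}$. Schur's test gives $\|\chi T\chi^{-1}-T\|\le C\eta\le1/2$ for a small constant $\eta$. Since $1+T\ge1$ and $|g_0|\le Cb$, we obtain $\|\chi a\|\le2\|\chi g_0\|\le Cb\sqrt\varepsilon$. Therefore

$$|Ta(t_*)|\le\|k(t_*,\cdot)/\chi\|\,\|\chi a\|\le Cb,$$

and $a=g_0-Ta$ is bounded by $Cb$.

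By (11), $r/b$ has uniformly exponential conditional tails, so $\sigma^2\le C$. Lemma 3(i), tested on $e^{-i\theta a}$, gives $|\mathbb E_\gamma e^{i\theta r}|\le e^{-c\theta^2b^2}$ for all small $\theta$. Hence $\sigma^2\ge c$.

*Normalization.* Put $h=|\theta|b=|\tau|/\sqrt M$, which is small because $M\ge V$. Define

$$\psi(t)=\mathbb E_\gamma[e^{i\theta r}\mid t],\qquad\omega_j=e^{i\theta r_j}/\psi(x_j).$$

Then $\log\psi(t)=-\frac12\theta^2\mathbb E_\gamma[r^2\mid t]+O(h^3)$. Computing the mean and variance of the resulting sum gives

$$\mathbb E_P\Big|\prod_j\psi(x_j)-e^{-\sigma^2\tau^2/2}\Big|\le C(1+|\tau|^3)/\sqrt M.$$

All partial products of the $\omega_j$ are bounded by $\Gamma=e^{C\tau^2}$. It therefore suffices to prove

$$\Big|\mathbb E_P\Big[F(\mathbf x)G(\mathbf x')\Big(\prod_j\omega_j-1\Big)\Big]\Big|\le C\Gamma(1+\tau^2)\frac{\log M}{\sqrt M}. \tag{14}$$

*Telescoping.* The hybrids $Z_j=(x_1',\dots,x_j',x_{j+1},\dots,x_M)$, $0\le j\le M$, form a Markov chain. Each pair $(Z_{j-1},Z_j)$ is exchangeable. Define functions of modulus at most one by

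$$F_j(Z_j)=\Gamma^{-1}\mathbb E_P[F(\mathbf x)\omega_1\cdots\omega_j\mid Z_j],\qquad G_j(Z_j)=\mathbb E_P[G(\mathbf x')\mid Z_j].$$

The expectation in (14) equals

$$\Gamma\sum_j\mathbb E_P[F_{j-1}(Z_{j-1})(\omega_j-1)G_j(Z_j)].$$

Write $\omega_j-1=i\theta r_j+\rho_j$. Then $\mathbb E_P[\rho_j\mid Z_{j-1}]=0$ and $\|\rho_j\|\le Ch^2$. In the terms containing $\rho_j$, we may replace the martingale $G_j(Z_j)$ by its increment. By Cauchy–Schwarz, these terms total at most $Ch^2\sqrt M=C\tau^2/\sqrt M$.

For the remaining terms, write $\nabla_jH=H(Z_j)-H(Z_{j-1})$. Since $r_j$ is symmetric and is centered given either hybrid,

$$\mathbb E_P[r_jF_{j-1}(Z_{j-1})G_j(Z_j)]=-\tfrac12\mathbb E_P[r_j\,\nabla_jF_{j-1}\,\nabla_jG_j]. \tag{15}$$

Let $T_j$ denote $T$ acting on coordinate $j$. Since $T_j^2\le T_j$,

$$\|\nabla_jH\|^2\le2(\|H\|^2-\|T_jH\|^2).$$

As $G_{j-1}=T_jG_j$, it follows that $\sum_j\|\nabla_jG_j\|^2\le2$.

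Next put $d_j=\|\nabla_jF_{j-1}\|$. We have

$$(F_j-T_jF_{j-1})(Z_j)=\mathbb E_P\big[-i\theta r_j\nabla_jF_{j-1}+\rho_jF_{j-1}(Z_{j-1})\,\big|\,Z_j\big],$$

which has norm at most $Chd_j+Ch^2$. Hence

$$d_j^2\le2(\|F_{j-1}\|^2-\|F_j\|^2)+Chd_j+Ch^2.$$

Using $Chd_j\le d_j^2/2+Ch^2$ and summing gives $\sum_jd_j^2\le C(1+\tau^2)$.

Finally, split (15) according to whether $|r_j|\le Cb\log M$. Use Cauchy–Schwarz on the first part and the exponential tail on the second. The terms containing $i\theta r_j$ then total at most $Ch(1+|\tau|)\log M$. This proves (14). ∎

**Lemma 5.** *There are constants $u_0,C_1,V_0\ge1$ with the following property. If $V\ge V_0$ and $u_1=C_1\log^2V$, then*

$$P_0\big((A\times A)\cap\{w\le u\}\big)\ge e^{u/4}/N$$

*for measurable $A$, in each of two cases:*

*(i) $u_0\le u\le u_1$ and $\nu(A)\ge u^{-2}$;*

*(ii) $u=u_1$ and $\nu(A)\ge V^{-4}$.*

*Proof.* The constant $V_0$ is chosen last. Put

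$$Q=\sqrt V\,P\big((A\times A)\cap\{u/2\le w\le u\}\big).$$

By the equality in (13), it suffices to prove $Q\ge e^{-u/4}$.

Let $\zeta$ be an independent standard normal variable. Let $p$ be the subprobability density of $(\ell-\log N+\zeta)/\sqrt V$ under $P$, restricted to the event $A\times A$. By (12) and Lemma 3(i),

$$\int p\ge\nu(A)^2,\qquad|\hat p(\tau)|\le\exp\big(-\tau^2/(2V)-c\min(\tau^2,V)\big). \tag{16}$$

Put $z_u=(\ell_0-\log N-3u/4)/\sqrt V$. We have $|z_u|\le1$ for large $V$. Summing the Gaussian tail over unit intervals, with Lemma 3(ii), gives

$$p(z)\le Q+Ce^{-cu^2}\qquad\text{for }z_u\le z\le z_u+V^{-1/2}. \tag{17}$$

*Case (i).* Let $W=V^{-1/2}\sum_j(a(x_j)+a(x_j'))$, so that $\ell-\log N=\sqrt V\,W+\sum_jr_j$. Let $p_1$ be the subprobability density, on $A\times A$, of $W$ plus an independent centered normal variable of variance $\sigma^2+1/V$.

For a small constant $c_1$, Lemma 4 gives $|\hat p-\hat p_1|\le CV^{-1/4}$ when $\tau^2\le c_1\log V$. Both transforms obey a bound of the form (16) elsewhere. Fourier inversion yields $\sup|p-p_1|\le CV^{-c}$.

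The event $A\times A$ has probability at least $u^{-4}$. Hoeffding's inequality gives $P(|W|>C\sqrt{\log u})\le u^{-4}/2$. Hence $p_1(z_u)\ge cu^{-C}$, and by (17),

$$Q\ge cu^{-C}-CV^{-c}-Ce^{-cu^2}.$$

This is at least $e^{-u/4}$ on $[u_0,u_1]$, if first $u_0$ and then $V_0$ are taken large.

*Case (ii).* Let $\varrho=C\sqrt{\log V}$. By (11) and Bernstein's inequality, $p$ has mass at most $V^{-8}/2$ outside $[-\varrho,\varrho]$. So $p(z_*)\ge V^{-9}$ at some point $z_*$ of that interval. Define

$$p_0(z)=\frac1{2\pi}\int_{|\tau|\le\sqrt V}\hat p(\tau)e^{-i\tau z}d\tau.$$

By (16), $|p-p_0|\le Ce^{-cV}$ on the real line. Also $p_0$ is entire, with $|p_0(z)|\le Ce^{C|z|^2}$.

Interpolate $p_0$ by a polynomial at the nodes $z_u+j/(n\sqrt V)$, $0\le j\le n$. Hermite's remainder formula on the circle $|z|=5\varrho$ bounds the error at $z_*$ by $2^{-n}V^C$. Choose $n=\lceil C\log V\rceil$ so that this is at most $V^{-10}$.

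Each Lagrange basis polynomial has modulus at most $(2\varrho n\sqrt V)^n$ at $z_*$. Consequently $p\ge\exp(-C_2\log^2V)$ at one of the nodes, where $C_2\ge1$ does not depend on $C_1$. Take $C_1=8C_2$ and apply (17). ∎

### From measures to tours

The next lemma is a version of the container argument of Kleitman and Winston (1982).

**Lemma 6.** *Let $\mathcal G$ be a symmetric measurable set of pairs, and let $d\ge1$. Suppose $P_0((A\times A)\cap\mathcal G)\ge d/N$ whenever $\nu(A)\ge\delta$. Then the graph induced by $\mathcal G$ on the sample has expected independence number at most $N(\delta+Cd^{-1/3})$.*

*Proof.* For an index set $J$, let $A_J$ consist of the points of the cube adjacent to none of the $\mathbf x_{(j)}$, $j\in J$. Let $A_J'\subseteq A_J$ consist of the points whose neighborhood within $A_J$ has measure less than $d/N$. The hypothesis forces $\nu(A_J')<\delta$.

Given an independent set, start with $J=\emptyset$. While the set has a member outside $J$ whose point is not in $A_J'$, add that member to $J$. Each step reduces $\nu(A_J)$ by at least $d/N$. The procedure therefore stops with $|J|\le N/d$, and all remaining members lie in $A_J'$.

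There are at most $(ed)^{N/d}$ possible sets $J$. For fixed $J$, the number of other sample points in $A_J'$ is conditionally binomial with success probability below $\delta$. Hoeffding's lemma bounds the expected maximum of these counts by $\delta N+N\sqrt{\log(ed)/(2d)}$. Adding $N/d$ proves the claim. ∎

We also use an *auxiliary tour*, which always moves to the unvisited point with the smallest $w$. For each $u$, the initial points of its edges with $w>u$ form an independent set of the graph $\{w\le u\}$. Indeed, the later of two such points was available when the earlier one was left.

Put

$$q_0=2\int\Phi\,d\nu-\ell_0,\qquad\xi=\Phi(\mathbf x)+\Phi(\mathbf x')-2\int\Phi\,d\nu,\qquad\lambda_N=2\sqrt M\,N^{-1/M}.$$

We have $\mathbb E_P\ell=\log N$, and a tour visits each point once. Hence, for every tour,

$$q-q_0=\xi+w,\qquad q_0=\mathbb E_Pq+\tfrac12\log V,\qquad\mathrm{Av}[\xi]=0,\qquad\mathrm{Av}[\xi^2]\le CV. \tag{18}$$

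**Lemma 7.**

*(i) For the optimal and NN tours, the squared lengths of the edges longer than $2\lambda_N$ sum to at most $8N\lambda_N^2/(M-2)$ if $M\ge3$, and to at most $C\log N$ if $M=2$.*

*(ii) There is a constant $H$ such that $\mathrm{Av}[(w-HV)_+]\le C$ for all three tours, whenever $M\ge3$ and $N\ge4$.*

*Proof.* (i) This is a standard packing argument (see Steele 1997). The cube lies in a ball of radius $\sqrt M/2$. So for $v\le\sqrt M$, a set with pairwise distances greater than $v$ has at most $\Pi(v)=(2\sqrt M/v)^M=N(\lambda_N/v)^M$ points. Set $\Pi(v)=0$ for $v>\sqrt M$. We claim that the edge lengths $l_k$ satisfy

$$\sum_k(l_k-t)_+\le\int_t^\infty\Pi(v)\,dv\qquad(t>0).$$

For the NN tour, the initial points of the edges longer than $v$ are $v$-separated. This proves the claim for that tour.

For the optimal tour, delete the $m$ edges longer than $t$. Reconnect the $m$ paths by repeatedly joining the closest endpoints of distinct paths, and then close the cycle. When the first join longer than $v$ is made, one endpoint from each remaining path gives a $v$-separated set. Thus at most $\Pi(v)$ new edges are longer than $v$. The new edges have total length at most $mt+\int_t^\infty\Pi$, and optimality proves the claim.

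Integrating once more gives

$$\sum_kl_k^2\,1\{l_k>2\lambda_N\}\le4\sum_k(l_k-\lambda_N)_+^2\le8\int_{\lambda_N}^\infty v\,\Pi(v)\,dv,$$

which yields (i).

(ii) First let $\beta<1$. Under $P_0$, the terms of $\ell$ are bounded by $3b$ and have mean at least $-Cb^2$. Also $\ell_0$ and $\log N$ are at most $CV$, by (5). For large $H$, Hoeffding's inequality gives $P_0(w>u)\le e^{-cu^2/V}$ when $u\ge HV$. The claim follows from (13).

Now let $\beta\ge1$, so that $V=M$. By (5), (18) and Lemma 1, we can choose $H$ with $w\le q+HM/2$ and $4\beta\lambda_N^2\le HM/2$. Then $(w-HM)_+\le q\,1\{q>4\beta\lambda_N^2\}$, and (i) handles the optimal and NN tours.

For the auxiliary tour and $u\ge HM$, the initial points of the edges with $w>u$ have pairwise $q>u/2$. There are thus at most $N(2\beta\lambda_N^2/u)^{M/2}$ such edges. The integral of this bound over $u\ge HM$ is at most $CN$. ∎

### Proof of Lemma 2

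Write $w_-=\max(-w,0)$. For every tour, (13) and Lemma 3(ii) give

$$\mathrm{Av}[w_-]\le\sqrt V\,\mathbb E_P[w_-e^w]\le C.$$

If $V<V_0$, Lemma 7(ii) finishes the proof. So assume $V\ge V_0$, enlarging $V_0$ when necessary.

*The auxiliary tour.* By Lemmas 5 and 6, the expected fraction of edges with $w>u$ is at most $u^{-2}+Ce^{-u/12}$ for $u_0\le u\le u_1$. For $u\ge u_1$ it is at most $CV^{-4}$. Integrating up to $HV$ and applying Lemma 7(ii) gives $\mathrm{Av}[w_+]\le C$.

*The optimal tour.* Put $U=(\sqrt q-\sqrt{q_0})^2$. By (18), every tour satisfies

$$\mathrm{Av}[w]-\mathrm{Av}[U]=2\sqrt{q_0}\,\big(\mathrm{Av}[\sqrt q]-\sqrt{q_0}\big).$$

The optimal tour minimizes the right side. Comparison with the auxiliary tour therefore gives

$$\mathrm{Av}[w]\le C+\mathrm{Av}[U]. \tag{19}$$

By (11) and (18), $q_0\ge cMb\ge cV$. There is a constant $H_1>1$ with $\mathrm{Av}[q\,1\{q>H_1q_0\}]\le C$. For $\beta<1$ this holds because $q\le Mb$, and for $\beta\ge1$ it follows from Lemma 7(i).

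Let $\vartheta=(\sqrt{H_1}-1)/(\sqrt{H_1}+1)$, and choose $\eta\in(0,1)$ with $\vartheta(1+\eta)<1$. We claim that

$$U\le\vartheta(1+\eta)w_++2w_-+C\xi^2/q_0+q\,1\{q>H_1q_0\}.$$

This is clear if $q>H_1q_0$. Otherwise there are three cases.

- If $|\xi|\ge\eta|w|$, then $U\le(q-q_0)^2/q_0\le C\xi^2/q_0$.
- If $|\xi|<\eta|w|$ and $w>0$, then $q>q_0$ and $U\le\vartheta(q-q_0)\le\vartheta(1+\eta)w$.
- If $|\xi|<\eta|w|$ and $w<0$, then $U\le|q-q_0|\le2w_-$.

Substituting in (19) gives $(1-\vartheta(1+\eta))\,\mathrm{Av}[w_+]\le C$.

*The NN tour.* Let $\mathcal G$ consist of the pairs with $w\le u_1$ and $\lfloor\Phi(\mathbf x)\rfloor=\lfloor\Phi(\mathbf x')\rfloor$. By Chebyshev's inequality, $\Phi$ is within $V^{7/4}$ of its mean outside a set of measure $V^{-2}/2$. So every set of measure at least $V^{-2}$ has a subset of measure at least $V^{-4}$ on which $\lfloor\Phi\rfloor$ is constant. Lemmas 5(ii) and 6 bound the expected independence number of $\mathcal G$ by $CN/V^2$.

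Define

$$\tilde w=w+\Phi(\mathbf x')-\Phi(\mathbf x)=q-2\Phi(\mathbf x)+\ell_0.$$

Then $\mathrm{Av}[\tilde w]=\mathrm{Av}[w]$. If $k<l\le N$ and $(\mathbf z_k,\mathbf z_l)\in\mathcal G$, the NN rule gives

$$\tilde w(\mathbf z_k,\mathbf z_{k+1})\le\tilde w(\mathbf z_k,\mathbf z_l)\le u_1+1.$$

So the initial points of the edges with $\tilde w>u_1+1$ are independent in $\mathcal G$. Consequently

$$\mathrm{Av}[w]\le u_1+1+2HV\cdot\frac{C}{V^{2}}+\mathrm{Av}[(w-HV)_+]+\frac{\mathrm{Av}[(\Phi(\mathbf x')-\Phi(\mathbf x))^2]}{HV}\le C\log^2V.$$

By (5), this is at most $C\kappa$. ∎

### Proof of Theorem 1

We first need a concentration bound. Its proof uses a forward–backward decomposition in the spirit of Lyons and Zheng (1988).

**Lemma 8.** *For every $\beta>0$, in every dimension, each $L$-Lipschitz function $g$ with $L>0$ satisfies*

$$\mathbb E_P\exp\big(c(1+\beta)(g(\mathbf x)-g(\mathbf x'))^2/L^2\big)\le2.$$

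*Proof.* The law $k(t,\cdot)\mu$ is within constant factors of the normalized density $e^{-(1+\beta)(t-t')^2}$ on $[0,1]$. By the Bakry–Émery criterion and the Holley–Stroock perturbation lemma, it satisfies a logarithmic Sobolev inequality with constant $C/(1+\beta)$.

Put $v=CL^2/(1+\beta)$. Tensorization and Herbst's argument (Bakry, Gentil, and Ledoux 2014, Chapter 5) show that

$$Y=g(\mathbf x')-\mathbf Tg(\mathbf x)\qquad\text{and}\qquad Y'=g(\mathbf x)-\mathbf Tg(\mathbf x')$$

both have moment generating functions at most $e^{\lambda^2v}$.

Let $g_1=g-\mathbf Tg$. Then $g_1(\mathbf x)+g_1(\mathbf x')=Y+Y'$. By (12) and Cauchy–Schwarz,

$$\Big(\int e^{\lambda g_1}d\nu\Big)^2\le\mathbb E_Pe^{\lambda(Y+Y')}\le e^{4\lambda^2v}.$$

Thus $g(\mathbf x)-g(\mathbf x')=g_1(\mathbf x)-Y$ is sub-Gaussian with variance parameter $Cv$. ∎

**Removing the noise.** Put

$$F=(f(\mathbf x)-f(\mathbf x'))^2,\qquad\Delta=\frac1{N-1}\sum_{k<N}F(\mathbf z_k,\mathbf z_{k+1}),\qquad D=R^2-R^2_{N,M}=\tfrac12\mathbb E_PF.$$

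We claim that, in every dimension,

$$\mathbb E\big|nCor-R^2+\Delta/2\big|\le C\sqrt{K/N}. \tag{20}$$

Write $y_{[k]}=f_k+e_k$. Consider the three sums $\sum e_ke_{k+1}$, $\sum e_kf_{k+1}$ and $\sum f_ke_{k+1}$ over $k<N$. Given the covariates, each has orthogonal terms. Each therefore has second moment at most $\mathbb E\sum_k(e_k^4+f_k^4)\le CNK$. Moreover,

$$\sum_{k<N}f_kf_{k+1}=\sum_{k\le N}f_k^2-\tfrac12(f_1^2+f_N^2)-\tfrac12(N-1)\Delta.$$

Sums over all $N$ observations do not depend on the ordering. Endpoint terms are controlled because $\mathbb E\max_ky_{[k]}^2$ and $\mathbb E\max_kf_k^2$ are at most $\sqrt{NK}$.

It follows that the sample covariance $\hat c$ is within $C\sqrt{K/N}$ of $R^2-\Delta/2$ in $L^1$. The two sample variances $v',v''$ are equally close to 1. Since $|nCor|\le1$,

$$|nCor-\hat c|\le|1-\sqrt{v'v''}|\le|v'-1|+|v''-1|.$$

This proves (20).

**Change of measure.** For $\Psi\ge0$ we have

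$$N\,\mathbb E_0[\Psi e^{-2w_+}]=\sqrt V\,\mathbb E_P[\Psi e^{-|w|}]\le C\,\mathbb E_P\Psi \tag{21}$$

in each of two situations:

- (A) $\Psi$ depends on at most $M/2$ of the pairs $(x_j,x_j')$.
- (B) $\beta\ge\beta_0$ and, for some $J$ with $|J|\ge M/3$, $\Psi$ does not depend on $(x_j')_{j\in J}$, or does not depend on $(x_j)_{j\in J}$.

To see this, condition on all variables other than the unused ones. Then sum $e^{-|w|}$ over unit intervals, using Lemma 3(ii) in case (A) and Lemma 3(iii) in case (B).

**Parts (a) and (c).** We may assume $R^2>0$, since otherwise (20) suffices.

If $\beta<\beta_0$, Lemma 1(iii) gives $R^2\le CD$. Hence $\mathbb E\Delta\le CR^2\le CD$. Then (7) follows from (20), Lemma 8 and (5), and (9) follows from $D\le B^2$.

Let $\beta\ge\beta_0$. Let $Z$ take its first $\lfloor M/2\rfloor$ coordinates from $\mathbf x'$ and the others from $\mathbf x$. Put

$$F^{(1)}=(f(\mathbf x)-f(Z))^2,\qquad F^{(2)}=(f(Z)-f(\mathbf x'))^2.$$

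Then $F\le2F^{(1)}+2F^{(2)}$, and any function of one $F^{(i)}$ satisfies (B).

For (a), put $Y_i=c\beta F^{(i)}/L^2$. Lemma 8, applied conditionally on the unchanged coordinates, gives $\mathbb E_Pe^{Y_i}\le2$. Since $Y_i\le2w_++e^{Y_i-2w_+}$, Lemma 2, (13) and (21) give $\mathrm{Av}[Y_i]\le C\kappa$. Thus $\mathbb E\Delta\le C\kappa L^2/\beta$, which proves (7).

For (c), note that $\mathbf T$ is dominated by the operator that applies $T$ in only some of the coordinates. So $\mathbb E_PF^{(i)}\le2D$. For $u>0$, use $1\{w\le u\}\le e^{2u-2w_+}$ on the edges with $w\le u$, and Markov's inequality on the others. This gives

$$\mathbb E\Delta\le Ce^{2u}D+C\kappa B^2/u.$$

The choice $u=\frac14\log(2+B^2/D)$ proves (9).

For the converse in (a), the expected number of ordered sample pairs within distance $v$ is at most $N^2(Cv/\sqrt M)^M$. For $v=c\sqrt M\,N^{-1/M}$ this is at most $N/4$. The mean squared edge length along the path is therefore at least $cMN^{-2/M}$ in expectation. Permuting the coordinates preserves both the ordering and the law of the design. So each coordinate contributes equally, and $\mathbb E\Delta\ge cL^2N^{-2/M}$. Now apply (20).

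**Part (b).** Let $\eta=\min(B^2,L^2N^{-2/M})$, which we may assume positive and finite. Choose $m=\lfloor M/(2s)\rfloor$ disjoint blocks of $s$ coordinates. Let $\bar F_j$ be the copy of $(F-2D)/\eta$ that acts on block $j$.

Under $P$, these copies are independent and centered. By boundedness or by Lemma 8, $\mathbb E_Pe^{\lambda\bar F_j}\le e^{C\lambda^2}$ for $|\lambda|\le c$. For $0<\lambda\le c$ and signs $\epsilon\in\{-1,1\}^m$, put

$$G_\epsilon=\lambda\sum_j\epsilon_j\bar F_j-2w_+.$$

Case (A) of (21) gives $\mathbb E_0e^{G_\epsilon}\le(C/N)e^{Cm\lambda^2}$.

The path $\mathbf z_1,\dots,\mathbf z_N$ splits into two matchings, each of some size $n\ge N/4$. There are at most $N^{2n}/n!\le(CN)^n$ sets of $n$ disjoint ordered pairs of labels. For each fixed set, the pairs are independent with law $P_0$. Jensen's inequality therefore gives

$$\mathbb E\max_{\epsilon,\ \text{matching}}\ \sum_{\text{pairs}}G_\epsilon\le m\log2+Cn(1+m\lambda^2).$$

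Apply this to both matchings, choosing $\epsilon_j$ to be the sign of the sum of $\bar F_j$ along the path. With Lemma 2, we obtain

$$\lambda\sum_{j=1}^m\mathbb E\Big|\sum_{k<N}\bar F_j(\mathbf z_k,\mathbf z_{k+1})\Big|\le C(\kappa N+m+Nm\lambda^2).$$

By symmetry under coordinate permutations, each expectation on the left equals $(N-1)\,\mathbb E|\Delta-2D|/\eta$. Hence

$$\mathbb E|\Delta-2D|\le C\eta\Big(\frac{\kappa/m+1/N}{\lambda}+\lambda\Big).$$

Since $m\ge M/(4s)\ge\kappa/2$, we may take $\lambda=c\sqrt{\kappa/m+1/N}$. Together with (20), this proves (8). ∎

### Proof of Theorem 2

(i) First suppose that $f$ is Lipschitz and $e$ is bounded. By passing to subsequences, we may assume that $M$ is constant or that $M\to\infty$.

If $M$ is constant, then $\alpha=\infty$. Lemma 7(i) gives $\Delta\to0$, and (20) applies.

If $M\to\infty$, then $\kappa s/M\to0$, so (8) gives $nCor-R^2_{N,M}\to0$. Lemma 1 now identifies the limit of $R^2_{N,M}$. For $\alpha=0$, the coupling $\gamma_\beta$ converges in total variation to $\mu\otimes\mu$. For $0<\alpha<\infty$ it converges to $\gamma_{I^{-1}(\alpha)}$. For $\alpha=\infty$ we have $\int(t-t')^2d\gamma_\beta\to0$.

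In general, approximate $f$ and $e$ in $L^2$ by a centered Lipschitz function and a centered bounded function of $e$. The ordering is unchanged. By Cauchy–Schwarz, an $L^2$ change of size $\delta\le1$ in $y$ changes the sample covariance and variances by at most $C\delta$ in $L^1$. It changes their proposed limits by at most $C\delta$ as well, because $T$ is a contraction. Let $\delta\to0$.

The strict inequalities follow from Lemma 1(iii). If $M\ne o(\log N)$, some subsequence has $\alpha<\infty$, so consistency fails.

(ii) The right side of (8) is $o(N^{-2/M})$, so it suffices to evaluate $D$. Here $\beta\to\infty$. For $(t,t')\sim\gamma_\beta$, put $U=\sqrt\beta(t'-t)$. A direct calculation gives

$$\mathrm{KL}\big(\mathrm{law}(t,U)\,\big\|\,\mu\otimes\mathcal N(0,\tfrac12)\big)=\mathcal J(\gamma_\beta)-\tfrac12\log(\beta/\pi). \tag{22}$$

Let $Y$ be $t$ plus an independent $\mathcal N(0,1/(2\beta))$ variable. Reflecting $Y$ into $[0,1]$ gives a coupling $\rho$ of the uniform law with itself. Reflection does not increase the distance from $t$. It lowers the conditional differential entropy by at most the entropy of $\lfloor Y\rfloor$, which tends to zero. Hence

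$$\mathcal J(\rho)\le\tfrac12\log(\beta/\pi)+o(1).$$

By (10), the divergence in (22) tends to zero.

The variables $U$ have uniformly Gaussian tails, so $\mathbb EU^2\to1/2$. Thus $I(\beta)=\frac12\log(\beta/\pi)-\frac12+o(1)$, which means $\beta\sim\pi\exp(1)N^{2/M}$. A first-order Taylor expansion, with the same uniform integrability, gives

$$2\beta D=\beta\,\mathbb E_PF\to\tfrac12\mathbb E\|\nabla f\|^2.$$

This proves (ii).

(iii) Here $\beta\to0$, and Lemma 1(ii) gives $2\beta\,\mathrm{Var}(\mu)\sim\sqrt{2\log N/M}$. Expanding the product of $s$ kernels by Lemma 1(i) gives

$$R^2_{N,M}=2\beta\sum_{j\le s}\mathrm{Cov}(x_j,y)^2+o(\beta)=2\beta\,\mathrm{Var}(\mu)\sum_{j\le s}Cor^2(x_j,y)+o(\beta).$$

Since $\kappa=o(\log N)$ and $M=o(N\log N)$, the right side of (8) is $o(\sqrt{\log N/M})$. This proves (iii). ∎
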